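# How Many Rounds to Success? The Adaptivity Needed to Learn Adversary Models in Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logit attacker with linear utilities can be learned from three defender strategies, and one with degree-$d$ utilities from $2d+1$, provided that every target is attacked with non-negligible probability. Without this proviso, attractive targets hide the others and must be found and covered first. We determine, up to constants depending only on $d$, how many rounds of adaptive deployment are then needed to find a near-optimal strategy. With $n$ targets, nonincreasing utilities of steepness at most $W$, and $N$ observed attacks, the answer is $1+\kappa\ln(1+W/(\kappa\ln N))$, where $\kappa=(n/\ln N)^{d/(d+1)}$. This holds for all $N$ between a fixed polynomial in $nW$ and $\exp(n^{1/(d+2)})$.

## 1 Introduction

In wildlife protection and related applications of Stackelberg security games [Tambe, 2012], attacks are plentiful but opportunities to replan are scarce. An agency schedules its patrols, collects data for a season, and only then revises the schedule.

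Haghtalab *et al.* [2016] showed that a single round of data collection can suffice against a bounded rational attacker. Their guarantee assumes that, under the strategies played, every target is attacked with probability at least $\rho=1/\mathrm{poly}(n)$. In other words, the utilities of all targets must already lie within $O(\log n)$ of each other. Against a more rational attacker, balancing the targets this well is itself a learning problem. A target that appears nowhere in the data may become the attacker's favorite as soon as the others are protected. We ask how many rounds are needed when the assumption is removed.

### 1.1 Our Results

Suppose that the attacker's utilities are nonincreasing polynomials of degree at most $d$, with slopes bounded in magnitude by $W$. The parameter $W$ plays the role of the attacker's rationality. For a total budget of $N$ observed attacks, define

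$$L=\ln N,\qquad \kappa=\Big(\frac nL\Big)^{\frac d{d+1}},\qquad \Phi=\kappa\ln\Big(1+\frac W{\kappa L}\Big).$$

Our first result (Theorem 3.1) is that $O(1+\Phi)$ rounds suffice to predict the attacker's response to *every* feasible strategy. It needs only polynomially many attacks and no lower bound on attack probabilities.

Our second result (Theorem 3.7) is a matching lower bound. It holds even for the easier task of finding one strategy that is within a constant of optimal.

There are therefore three regimes.

- If $W=O(L)$, a constant number of rounds suffices.
- If $L\le W\le\kappa L$, the number of rounds has order $W/L$, with no further dependence on $n$.
- Beyond that, each doubling of $W$ costs on the order of $\kappa$ rounds, and the degree enters the exponent of $n$.

For example, take $W=n$ and a sufficiently large polynomial budget. Linear utilities require $\Theta(\sqrt{n\log n})$ rounds, and quadratic utilities require $\Theta(n^{2/3}\log^{1/3}n)$. Convex utilities of any fixed degree behave like linear ones (Corollary 3.6). General Lipschitz utilities require $\Omega(n/\log n)$ rounds (Theorem 3.9).

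### 1.2 Related Work

The closest work is that of Haghtalab *et al.* [2016], whose interpolation of log-odds from $2d+1$ strategies we use as a subroutine. Wu *et al.* [2022] extend their approach to general Stackelberg games, again with a sample bound proportional to $1/\rho$. For more rational followers they propose an adaptive heuristic. Chierichetti *et al.* [2026] learn a logit model on all subsets of its items, without bounding the weights, from polynomially many non-adaptive queries. Their learner can remove items for free. Our defender must spend limited resources to suppress a target, and this is what forces adaptivity.

A second line of work concerns best-responding attackers [Letchford *et al.*, 2009; Blum *et al.*, 2014]. Haghtalab *et al.* [2022] obtain an algorithm with $\tilde O(n)$ sequential queries by minimizing the attacker's highest utility with cutting planes. We adopt that objective, and we draw random points from candidate regions as Bertsimas and Vempala [2004] do. We know of no earlier tight bound on rounds for either type of attacker.

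Our lower bounds hide a sequence of random layers that can only be exposed one at a time. This method goes back to Karp *et al.* [1988] and Nemirovski [1994], and Bubeck *et al.* [2019] use it to prove an $\tilde\Omega(\sqrt n)$ bound for parallel convex optimization. In our setting the layers are shielded by the defender's resource constraint, and for $d\ge2$ the objective need not be convex.

## 2 Preliminaries

There is a set $T=\{1,\dots,n\}$ of $n\geq 2$ *targets*. A defender *strategy* is a vector $\mathbf p\in\mathcal P\subseteq[0,1]^n$ of coverage probabilities. We assume that $\mathcal P$ is compact, convex and downward closed, and that it contains the unit vectors $\mathbf e_t$. This is the standard model in which resources may idle, subsets of schedules are schedules, and every target can be defended.

The attacker's utility for target $t$ is $u_t(p_t)$. Under $\mathbf p$, he attacks $t$ with probability

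$$D^{\mathbf p}(t)=\frac{e^{u_t(p_t)}}{\sum_{i\in T}e^{u_i(p_i)}}.$$

A *$(d,W)$-attacker*, for $d,W\ge1$, has polynomial utilities of degree at most $d$ with $-W\le u_t'\le0$ on $[0,1]$. The intercepts $c_t=u_t(0)$ are unrestricted. We write

$$\tau(\mathbf p)=\max_t u_t(p_t),\qquad K(\lambda)=\{\mathbf p\in\mathcal P:\tau(\mathbf p)\le\lambda\}.$$

The defender has known continuous utilities $v_t:[0,1]\to[-1,1]$, and her payoff is $\mathcal V(\mathbf p)=\sum_tD^{\mathbf p}(t)v_t(p_t)$.

A *learner* knows $\mathcal P$, $d$ and $W$, and may randomize. In each *round* it submits a list of strategies, with repetitions allowed, and then sees one independent attack for each entry. It has *budget* $N$ if the lists always have total length at most $N$. Computation is not restricted. Constants in asymptotic notation depend only on $d$.

We use two classical facts.

- *The Markov and Chebyshev inequalities* [Borwein and Erdélyi, 1995]. If $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le d^2$ on $[-1,1]$, and $|P(y)|\le(2y)^d$ for $y\ge1$.
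- *The Brunn–Minkowski inequality* [Gardner, 2002]. For convex bodies $A,B$ and $\theta\in[0,1]$, we have $\operatorname{vol}((1-\theta)A+\theta B)\ge\operatorname{vol}(A)^{1-\theta}\operatorname{vol}(B)^\theta$.

## 3 Theoretical Results

Section 3.1 presents the learner. Section 3.2 shows that its number of rounds is optimal, and Section 3.3 treats Lipschitz utilities.

### 3.1 Linear and Polynomial Utility Functions

**Theorem 3.1.** *For every $d$ there is a constant $a_d$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $(nW\epsilon^{-1}\ln(3/\delta))^{a_d}\le N\le e^n$. There is a learner with budget $N$ and $O(1+\Phi)$ rounds that, against any $(d,W)$-attacker, outputs with probability at least $1-\delta$ a model $\bar D$ such that $\|\bar D^{\mathbf p}-D^{\mathbf p}\|_1\le\epsilon$ for all $\mathbf p\in\mathcal P$.*

The guarantee concerns attack distributions because a target that is unattractive under every strategy reveals almost nothing about its utility.

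The learner repeatedly covers the targets it knows and spreads the remaining resources at random, which exposes less attractive targets. Progress is slow only when the newly exposed targets need a lot of coverage. In that case, learning about them removes much of the volume of the candidate strategies, and this cannot happen often.

**The learner.** Set

$$Q=\lfloor N^{1/(2d+15)}\rfloor,\qquad \ell=\ln Q,\qquad m=Q^{2d+9},\qquad G=\{0,\tfrac1Q,\dots,1\}.$$

Choose $a_d$ so that $Q\ge(100\,d\,nW\epsilon^{-1}\ln(3/\delta))^2$. Then $\ell\ge10$ and $\ell=\Theta(L)$.

In the first round, play $\mathbf 0$ a total of $m$ times. Call the most frequently attacked target the *pivot*, renumber it as $n$, and declare it *known*. For the other targets we estimate $f_t(y,z)=u_t(y)-u_n(z)$. This is the log-odds of $t$ against $n$ when their coverages are $y$ and $z$.

To *probe* a point $\mathbf x\in\mathcal P$, let $\mathbf x^-=(1-d/Q)\mathbf x$. For every $t\ne n$ and $(y,z)\in G^2$, replace coordinates $t$ and $n$ of $\mathbf x^-$ by $y$ and $z$. If the result lies in $\mathcal P$, play it $m$ times. Call $(y,z)$ *visible* for $t$ if both $t$ and $n$ then have empirical frequency at least $Q^{-2}$.

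An unknown target $t$ becomes known if, for some $(y_0,z_0)$, all $2d+1$ points

$$(y_0+i/Q,\ z_0)\quad\text{and}\quad(y_0,\ z_0+i/Q),\qquad i=0,\dots,d,$$

are visible for $t$. Let $\hat\varphi(y)$ and $\hat\psi(z)$ be the polynomials of degree at most $d$ that interpolate the empirical log-odds along these two segments. Set $\hat f_t(y,z)=\hat\varphi(y)+\hat\psi(z)-\hat\varphi(y_0)$. This estimate is never revised. Define the thresholds

$$y_t(z)=\min\{y\in[0,1]:\hat f_t(y,z)\le\tfrac12\},\qquad y_n(z)=z,$$

where $\min\emptyset=\infty$.

In the second round, probe $\mathbf 0$. The remaining rounds are *search rounds*. Let $S_j$ be the set of known targets after $j$ search rounds, and let

$$C_j(z)=\{\mathbf x\in\mathcal P:x_t\ge y_t(z)\text{ for all }t\in S_j\}.$$

In search round $j+1$, for every $z\in G$, probe $Q^2$ independent uniform points of $C_j(z)$. If this set is nonempty but has volume zero, probe any one of its points. The number $r\le3W$ of search rounds is fixed in the proof of Theorem 3.1.

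**Budget and confidence.** The number of strategies played is at most $1+(1+r(Q+1)Q^2)\,n(Q+1)^2\le Q^6$. Hence the learner observes at most $mQ^6\le N$ attacks.

Let $\mathcal E$ be the event that both of the following hold.

- **(E1)** Every empirical frequency is within $Q^{-d-4}$ of the corresponding probability.
- **(E2)** For all $j<r$, $z\in G$ and $t\in T$: if $C_j(z)$ has positive volume and at least a $1/Q$ fraction of it lies in $K(c_t)$, then some point drawn from it in search round $j+1$ lies in $K(c_t)$.

Condition on the past in each round. Hoeffding's inequality, the bound $(1-1/Q)^{Q^2}\le e^{-Q}$, and a union bound show that $\mathcal E$ fails with probability at most

$$2nQ^6e^{-2Q}+rn(Q+1)e^{-Q}\le e^{-Q/2}\le\delta.$$

We assume $\mathcal E$ for the rest of this subsection.

**Lemma 3.2.** *The following hold.*

*(a) $c_n\ge\max_tc_t-1$.*

*(b) For every known $t\ne n$, we have $|\hat f_t-f_t|\le1/Q$ on $[0,1]^2$.*

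*(c) After $\mathbf x$ is probed, every $t$ with $c_t\ge\tau(\mathbf x)-\ell$ is known.*

*Proof.* (a) The largest attack probability is at least $1/n$. So (E1) gives $D^{\mathbf 0}(n)\ge\frac12\max_tD^{\mathbf 0}(t)$.

(b) At a visible point, the two frequencies have relative error at most $Q^{-d-2}$. The log-odds therefore has error at most $4Q^{-d-2}$. Each Lagrange basis polynomial is bounded by $Q^d$ on $[0,1]$. The total error is at most $(2(d+1)Q^d+1)\cdot4Q^{-d-2}\le1/Q$.

(c) Write $\tau=\tau(\mathbf x)$, and let $t\ne n$ satisfy $c_t\ge\tau-\ell$. By (a), also $c_n\ge\tau-\ell$. Since $(d+1)W/Q\le1$, all utilities are at most $\tau+1$ at $\mathbf x^-$, even after its coordinates are rounded down to $G$.

For $i\in\{t,n\}$, let $\xi_i$ be the least grid point with $u_i(\xi_i)\le\tau+1$. Then $\xi_i\le x_i^-$. Either $\xi_i=0$, or $u_i(\xi_i)>\tau+1-W/Q$. In both cases $u_i(\xi_i)\ge\tau-\ell$.

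Consider the $2d+1$ strategies with $(y_0,z_0)=(\xi_t,\xi_n)$. Each is dominated by $\mathbf x^-+(d/Q)\mathbf e_i\in\mathcal P$ for some $i\in\{t,n\}$, so each is played. Under each of them, $t$ and $n$ have utility at least $\tau-\ell-1$, and no utility exceeds $\tau+1$. Thus both are attacked with probability at least $1/(e^2nQ)\ge2Q^{-2}$. By (E1), all $2d+1$ points are visible. □

Shift all utilities by a common constant so that $\min_{\mathbf p\in\mathcal P}\tau(\mathbf p)=0$. We measure progress by the *frontier*

$$\sigma_j=\max_{t\notin S_j}c_t,$$

which is $-\infty$ if all targets are known. The frontier is nonincreasing, and our goal is to bring it down to $-\ell/2$.

By Lemma 3.2, $\sigma_0<c_n+1-\ell$. If $c_n\le0$, the goal is already met, so assume $c_n>0$. Since $u_n(1)\le0$, the polynomial $u_n$ is strictly decreasing and $\sigma_0<c_n\le W$. By Lemma 3.2(b) and monotonicity, every known target satisfies

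$$u_t(y)\le u_n(z)\ \Longrightarrow\ y\ge y_t(z)\ \Longrightarrow\ u_t(y)\le u_n(z)+1.$$

For each $\lambda\in[0,c_n]$ there is a $z\in G$ with $\lambda\le u_n(z)\le\lambda+1$. For this $z$ and all $j$,

$$K(\lambda)\subseteq C_{j+1}(z)\subseteq C_j(z),\tag{1}$$

and every $\mathbf x\in C_j(z)$ satisfies

$$u_t(x_t)\le\lambda+2\ \text{ for }t\in S_j,\qquad u_t(x_t)\le\sigma_j\ \text{ for }t\notin S_j.\tag{2}$$

**Lemma 3.3.** *For every $j<r$, we have $\sigma_{j+1}\le\max\{\sigma_j,0\}-\ell/2$.*

*Proof.* Take $\lambda=\max\{\sigma_j,0\}$. By (1), $C_j(z)$ is nonempty, so one of its points is probed. By (2), this point has $\tau\le\lambda+2$. Lemma 3.2(c) gives $\sigma_{j+1}<\lambda+2-\ell$. □

Lemma 3.3 already gives $O(1+W/L)$ rounds. To do better, we use the degree.

**Lemma 3.4.** *Let $u$ be a polynomial of degree at most $d$ that is nonincreasing on $[a,b]$. Let $M=u(a)-u(b)$ and $\theta\in(0,1]$. Then*

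$$u(a)-u(a+\theta(b-a))\ge(\theta/4)^dM,\tag{3}$$

$$u(b-\theta(b-a))-u(b)\le d^2\theta M.\tag{4}$$

*Proof.* Assume $a<b$. For (3), map $[a,a+\theta(b-a)]$ affinely onto $[-1,1]$, which sends $b$ to $2/\theta-1$. Apply Chebyshev's inequality to $u(a)-u$. For (4), apply Markov's inequality to $u-u(b)-M/2$, which gives $|u'|\le d^2M/(b-a)$ on $[a,b]$. □

The next lemma is the main step. It says that the frontier is halved every $O(\kappa)$ rounds.

**Lemma 3.5.** *For every $Z\ge8$, at most $1+(8n\ln(8d^2)/\ell)^{d/(d+1)}$ indices $j$ satisfy $Z<\sigma_j\le2Z$.*

*Proof.* We first show that

$$\operatorname{vol}K(Z/4)\ge(8d^2)^{-n}\operatorname{vol}K(2Z)>0.\tag{5}$$

Let $x_t^*$ be the least coverage with $u_t(x_t^*)\le0$. By downward closure, $\mathbf x^*\in\mathcal P$. The set $K(2Z)$ contains a small homothetic copy of $\mathcal P$ centered at $\mathbf x^*$, so its volume is positive.

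Given $\mathbf x\in K(2Z)$, let $\mathbf x'=\mathbf x^*+(\mathbf x-\mathbf x^*)/(8d^2)\in\mathcal P$. If $x_t\ge x_t^*$, then $u_t(x_t')\le0$. Otherwise $x_t^*>0$, so $u_t(x_t^*)=0$, and (4) on $[x_t,x_t^*]$ gives $u_t(x_t')\le Z/4$. Hence $\mathbf x'\in K(Z/4)$, which proves (5).

The indices in question are consecutive, say $j_0,\dots,j_0+k$. Fix the $z$ that corresponds to $\lambda=Z/4$, and write $C_j=C_j(z)$. Note that $\lambda+2\le Z/2$. By (1) and (2), $K(Z/4)\subseteq C_j\subseteq K(2Z)$ for these indices. For $j_0\le j<j_0+k$, put

$$\omega_j=\ln\frac{\operatorname{vol}C_j}{\operatorname{vol}C_{j+1}}\ge0,\qquad\Delta_j=\frac{\sigma_j-\sigma_{j+1}}Z>0.$$

Both sums telescope, so $\sum_j\omega_j\le n\ln(8d^2)$ and $\sum_j\Delta_j\le1$.

Fix such a $j$, and let $\theta=\min\{1,4(2\Delta_j)^{1/d}\}$. We claim that

$$(1-\theta)C_j+\theta C_{j+1}\subseteq C_j\cap K(\sigma_{j+1}).\tag{6}$$

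If $\theta=1$, this follows from (1) and (2). Otherwise $(\theta/4)^d=2\Delta_j<1$. Let $\mathbf x=(1-\theta)\mathbf x'+\theta\mathbf x''$ with $\mathbf x'\in C_j$ and $\mathbf x''\in C_{j+1}$. By convexity, $\mathbf x\in C_j$. Targets in $S_j$ therefore have utility at most $Z/2<\sigma_{j+1}$. Targets outside $S_{j+1}$ have utility at most $\sigma_{j+1}$.

For $t\in S_{j+1}\setminus S_j$, we have $c_t\le\sigma_j$ and $u_t(x_t'')\le Z/2$. Applying (3) on $[0,x_t'']$, and using $\sigma_j>Z$,

$$u_t(x_t)\le u_t(\theta x_t'')\le(1-2\Delta_j)c_t+2\Delta_ju_t(x_t'')\le\sigma_j-2\Delta_j(\sigma_j-Z/2)\le\sigma_{j+1}.$$

This proves (6).

By (6) and the Brunn–Minkowski inequality, at least an $e^{-\theta\omega_j}$ fraction of $C_j$ lies in $K(\sigma_{j+1})$. Now $\sigma_{j+1}=c_t$ for some $t\notin S_{j+1}$. If $\theta\omega_j\le\ell$, then by (E2) a point of $K(c_t)$ was probed in search round $j+1$. Lemma 3.2(c) would then put $t$ in $S_{j+1}$, a contradiction. Therefore

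$$\ell<\theta\omega_j\le8\Delta_j^{1/d}\omega_j.$$

Raise this to the power $d/(d+1)$, sum over $j$, and apply Hölder's inequality:

$$k\Big(\frac\ell8\Big)^{\frac d{d+1}}\le\sum_j\Delta_j^{\frac1{d+1}}\omega_j^{\frac d{d+1}}\le\big(n\ln(8d^2)\big)^{\frac d{d+1}}.\qquad\square$$

*Proof of Theorem 3.1.* Since $N\le e^n$, we have $\kappa\ge1$ and $\kappa L\ge8$. If $W\le\kappa L$, the frontier never exceeds $\kappa L$. Otherwise, Lemma 3.5 shows that it exceeds $\kappa L$ for only $O(\kappa\lceil\log_2(W/(\kappa L))\rceil)$ indices. By Lemma 3.3, another $\lceil2\min\{W,\kappa L\}/\ell\rceil+1$ rounds bring it to $-\ell/2$ or below.

The sum of these two bounds is $O(1+\Phi)$ and depends only on $n,d,W,N$. Lemma 3.3 alone shows that $\lceil 2W/\ell\rceil+1\le3W$ rounds also suffice. Let $r$ be the smaller of the two counts. Then $\sigma_r\le-\ell/2$.

Define $\bar D^{\mathbf p}$ by normalizing the following weights: $1$ for the pivot, $\exp\hat f_t(p_t,p_n)$ for every other known target, and $0$ for unknown targets. Every $\mathbf p\in\mathcal P$ has $\tau(\mathbf p)\ge0$, so the unknown targets have total probability at most $ne^{-\ell/2}$. By Lemma 3.2(b), $\bar D^{\mathbf p}$ is pointwise within a factor $e^{2/Q}$ of $D^{\mathbf p}$ conditioned on $S_r$. Hence

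$$\|\bar D^{\mathbf p}-D^{\mathbf p}\|_1\le2nQ^{-1/2}+e^{2/Q}-1\le\epsilon.\qquad\square$$

The exponent $d/(d+1)$ comes from (3), that is, from targets on which a little coverage has almost no effect. It improves when coverage has diminishing returns.

**Corollary 3.6.** *If the utilities are also known to be convex, Theorem 3.1 holds with $\kappa=\sqrt{n/L}$ for every fixed $d$.*

*Proof.* By convexity, (3) holds with $\theta$ in place of $(\theta/4)^d$. In Lemma 3.5, take $\theta=\min\{1,2\Delta_j\}$, which gives $\ell<2\Delta_j\omega_j$. Conclude with the Cauchy–Schwarz inequality. □

### 3.2 Learning the Optimal Strategy

The model of Theorem 3.1 predicts $\mathcal V$ within $\epsilon$ everywhere, so optimizing against it gives a $2\epsilon$-optimal strategy. We now show that aiming only at a good strategy saves no more than a constant factor in rounds.

Say that a learner *fails* against an attacker if $\max_{\mathbf p}\mathcal V(\mathbf p)\ge0.99$, but with probability at least $0.99$ it outputs a strategy of payoff at most $0.01$.

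**Theorem 3.7.** *For every $d$ there is a $\gamma_d>0$ with the following property. Let $n$ be sufficiently large and $\max\{n,W\}\le N\le\exp(n^{1/(d+2)})$. There are a coverage space and defender utilities such that every learner with budget $N$ and at most $\gamma_d\Phi-1$ rounds fails against some $(d,W)$-attacker.*

Let $s=\lceil5L\rceil$. A *layered game* is specified by an integer $R$ and nonincreasing functions $g_1,\dots,g_k$, where $ks\le n/4$. The defender has $R$ identical resources, so $\mathcal P=\{\mathbf p\in[0,1]^n:\sum_tp_t\le R\}$. There are three kinds of targets.

- Target $n$ is *harmless* and has attacker utility $s-Wx$. The defender receives $1$ if it is attacked and $0$ otherwise.
- Disjoint *layers* $A_1,\dots,A_k$, each of size $s$, are drawn uniformly from the other targets. Targets in $A_j$ have utility $g_j$.
- All remaining targets are *decoys*, with utility $-Wx$.

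Write $H_j=g_j(0)$ and $h_j=s+\max\{s,H_{j+1},\dots,H_k\}$. A strategy is *$j$-blocked* if some target in $A_1\cup\dots\cup A_j$ has utility at least $h_j$. Under such a strategy, each target outside these layers is attacked with probability at most $e^{-s}$.

**Lemma 3.8.** *Let $N\ge n$, with $n$ sufficiently large. Suppose that a layered game satisfies the following conditions.*

*(i) For every choice of layers, some strategy gives utility at most $0$ to all of their targets.*

*(ii) For every $j\le k$, every $A_1,\dots,A_{j-1}$ and every $\mathbf p\in\mathcal P$, either some target in these layers has utility at least $h_j$, or at most $n/4$ targets $t$ outside them satisfy $g_j(p_t)<h_j$.*

*Then every learner with budget $N$ and fewer than $k$ rounds fails for some choice of layers.*

*Proof.* Take the strategy from (i) and leave target $n$ uncovered. Its payoff is at least $1-ne^{-s}\ge0.99$.

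Let the learner use $r<k$ rounds, and regard its output as a strategy of round $r+1$. Consider an *ideal* execution in which the attacks of round $j$ are drawn from $D^{\mathbf p}$ conditioned on $A_1\cup\dots\cup A_j$.

In this execution, given $A_1,\dots,A_{j-1}$, the strategies of round $j$ are independent of $A_j$. Moreover, $A_j$ is a uniform $s$-subset of at least $n/2$ targets. By (ii), a strategy that is not already blocked by an earlier layer escapes being $j$-blocked only if $A_j$ lies inside a specified set of at most $n/4$ targets. This has probability at most $2^{-s}$. So, except with probability $(N+1)2^{-s}$, every strategy of every round $j$ is $j$-blocked.

Under a $j$-blocked strategy, the real and ideal attack distributions are within total variation distance $ne^{-s}$. Couple the two executions attack by attack. They agree and have an $(r+1)$-blocked output, except with probability at most

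$$(N+1)2^{-s}+Nne^{-s}\le0.01.$$

Such an output has payoff at most $e^{-s}\le0.01$. Averaging over the layers completes the proof. □

It remains to choose the functions $g_j$. We shrink both the heights of the layers and the coverage they require geometrically. As a result, the resources left after suppressing the known layers never suffice to guess the next one.

*Proof of Theorem 3.7.* Let $B=2^{d+1}d$, and set

$$\alpha=\max\Big\{\Big(\frac{16s}n\Big)^{\frac d{d+1}},\ \frac{3Bs}W\Big\},\qquad k=\Big\lfloor\frac1{2(d+1)\alpha}\ln\frac{W\alpha}{Bs}\Big\rfloor.$$

If the second term attains the maximum, then $k+1=\Omega(W/L)$, while $\Phi\le W/L$. If the first term does, then $\alpha=\Theta(1/\kappa)$ and $3\le W\alpha/(Bs)=\Theta(W/(\kappa L))$. In both cases $k+1=\Omega(\Phi)$.

For large $n$, the first term is at most $1/2$. So if $\alpha>1/2$ or $k=0$, then $\Phi=O(1)$, and the theorem is vacuous for small $\gamma_d$. Assume therefore that $\alpha\le1/2$ and $k\ge1$. Using $k\le L/(4\alpha)$, $s\le6L$ and $L^{d+2}\le n$, we obtain

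$$ks\le\frac L{16}(6L)^{\frac1{d+1}}n^{\frac d{d+1}}\le\frac n4.$$

Let $q=1-\alpha$ and $R=\lfloor s\sum_{j=1}^kq^j\rfloor\ge1$. Choose $\beta\in[\frac12,1]$ so that the numbers $b_j=\beta q^j$ satisfy $s\sum_jb_j=R$. Define

$$g_j(x)=\frac Wd\,q^j\,(b_j^d-x^d).$$

This specifies a $(d,W)$-attacker. Condition (i) holds, by giving coverage $b_j$ to every target in $A_j$.

Since $q\ge e^{-2\alpha}$, the choice of $k$ gives

$$H_j=\frac Wd\beta^dq^{(d+1)j}\ge\frac{2W}Be^{-2\alpha(d+1)k}\ge\frac{2s}\alpha.$$

Thus $s\le\alpha H_j/2\le(1-\alpha)H_j$. Later layers also have height at most $(1-\alpha)H_j$. It follows that

$$h_j\le(1-\alpha/2)H_j.\tag{7}$$

To verify (ii), suppose that under $\mathbf p$ all targets in $A_1,\dots,A_{j-1}$ have utility below $h_j$, and hence below $H_j$. For $t\in A_i$ with $i<j$,

$$(p_t/b_i)^d>1-H_j/H_i\ge1-q^{2(j-i)}.$$

Since $y^{1/d}\ge y$ on $[0,1]$, this implies $p_t>b_i(1-q^{2(j-i)})=b_i-b_jq^{j-i}$. The total coverage of all other targets is therefore at most

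$$s\sum_{i\ge j}b_i+sb_j\sum_{i<j}q^{j-i}\le\frac{2sb_j}\alpha.$$

By (7), the inequality $g_j(p_t)<h_j$ requires $p_t>b_j(\alpha/2)^{1/d}$. The number of remaining targets with this much coverage is at most

$$\frac{2s}{\alpha(\alpha/2)^{1/d}}\le4s\,\alpha^{-\frac{d+1}d}\le\frac n4.$$

So (ii) holds, and Lemma 3.8 applies. □

### 3.3 Lipschitz Utilities

Without a bound on the degree, a target may be entirely insensitive to partial coverage. The number of rounds can then be nearly linear in $n$.

**Theorem 3.9.** *Let $n$ be sufficiently large, $N\ge n$, and $k=\lfloor\min\{n,W\}/(8\lceil5L\rceil)\rfloor$. There are a coverage space and defender utilities such that every learner with budget $N$ and fewer than $k$ rounds fails against some attacker with nonincreasing, concave, $W$-Lipschitz utilities.*

*Proof.* Assume $k\ge1$. Take the layered game with $R=ks$ and

$$g_j(x)=(k+2-j)\,s\,\min\{1,2-2x\}.$$

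The slopes have magnitude at most $2(k+1)s\le W$. Covering all layers fully gives (i). Here $h_j=H_j$, so $g_j(p_t)<h_j$ requires $p_t>1/2$. At most $2R\le n/4$ targets have this much coverage, which gives (ii). Apply Lemma 3.8. □

## 4 Discussion

Three strategies suffice against a linear attacker who reveals every target. When targets can stay hidden, more data is a poor substitute for replanning. In the range $L\le W\le\kappa L$, the best achievable product of the number of rounds and $\ln N$ has order $W$. A constant number of rounds therefore requires a number of attacks exponential in $W$.

Our learner is designed to minimize rounds. It plays many strategies in each round, some of which may protect the targets poorly, and we have not optimized the large polynomial in its sample requirement. Two questions remain open: the smallest budget at which $O(1+\Phi)$ rounds are achievable, and a matching upper bound for Lipschitz utilities.
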